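\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\E}{\mathsf{E}}
\newcommand{\T}{\mathbb{T}}
\renewcommand{\thesection}{\arabic{section}}

\begin{document}
\title{A Complete Characterization of Invariant Matching under Intervened Response with Memory and Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The invariant matching property of Du and Xiang expresses the best linear predictor of an intervened response through features that require no labels. It was established under sufficient conditions for acyclic models with independent samples. We give a necessary and sufficient condition for linear structural causal models with lags and feedback, where an intervention may replace the entire assignment of the response. Matching is possible in exactly two situations. Either a suitable predictor cannot act on the response, or every common zero of the children's lag polynomials outside the unit circle is mirrored by one inside. In all other cases we find the exact minimax excess risk of prediction without test labels. We also determine when a single forecast of the predictors suffices. That matching extends to the conditional mean under nonlinear and nonstationary interventions, and it leads to an online algorithm that needs neither responses nor environment labels at test time.
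\end{abstract}

\begin{IEEEkeywords}
Distribution generalization, invariance, structural causal model, feedback, Wiener filter
\end{IEEEkeywords}

\section{Introduction}
Suppose that a response $Y$ has to be predicted from $X=(X_1,\dots,X_d)^\top$ in an environment where it is never observed. Methods built on structural causal models (SCMs)~\cite{pearl} usually require the assignment of $Y$ to stay fixed, both for independent samples~\cite{icp} and for time series~\cite{seqicp}. Shifts of $Y$ are treated in~\cite{chen}. Du and Xiang~\cite{dx} let the coefficients of some parents of $Y$ vary with the environment $u$. Their main theorem states that the linear minimum mean square error (LMMSE) estimator satisfies
\begin{equation}\label{eq:dx}
\E_l[Y|X;u]=\lambda\,\E_l[X_k|X_S;u]+\eta^\top X
\end{equation}
with invariant $\lambda$ and $\eta$, provided that $S$ contains those parents, $k\notin S$, and a certain coefficient is nonzero. The right-hand side can be computed from unlabeled data. Later work adds interventions on predictors~\cite{dxj}, sparse combinations of features~\cite{dxl}, and discrete responses~\cite{gx}. These are sufficient conditions for acyclic models with independent samples. Models with cycles are left for future work in~\cite{dxj}.

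In many systems the response acts on its children with a delay and then reacts to them. An unrecorded control input or treatment is a typical case. Two difficulties arise. The past of $Y$ becomes a hidden parent whose coefficients may change, and feedback correlates $Y$ with the noise of its children in an unknown way. In this work we settle the matching problem for such models.
\begin{itemize}
\item Theorem~\ref{thm:char} gives a necessary and sufficient condition for matching, with no genericity assumption. If any method can recover the LMMSE estimator from unlabeled data, then an explicit linear matching does so.
\item Theorem~\ref{thm:price} gives the exact minimax excess risk when the condition fails.
\item Theorem~\ref{thm:forecast} characterizes matching by a single forecast, and extends it from the LMMSE estimator to the conditional mean without assuming Gaussianity.
\end{itemize}
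The theorem of~\cite{dx} is the lag-free case of our preliminary Proposition~\ref{prop:coef}.

Outside the causal literature, the closest result we know is the innovations formula for a signal in additive white noise~\cite{kailath}. It allows feedback and corresponds to a response with no lagged effects. Identifiability of deconvolution without feedback is studied in~\cite{ahlen}, and label-free formulas for posterior means under a fixed measurement channel are developed in~\cite{raphan,torres}. Our condition runs opposite to the minimum-phase requirement for unknown-input observers~\cite{hautus}: here the minimum-phase zeros are the harmful ones. We borrow the parametrization of feedback by past noise~\cite{youla,cover}, the forward solution of difference equations~\cite{bk}, multichannel inversion by B\'ezout's identity~\cite{mint}, and regression on unbiased noisy targets~\cite{n2n}. To our knowledge, the characterizations and the minimax formula are new.

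\section{Background and Problem Formulation}
Let $L$ be the lag operator. A filter $a(z)=\sum_j a_jz^j$ acts by $a(L)V_t=\sum_j a_jV_{t-j}$. All filters have real coefficients, so $\bar a(z)=a(1/z)$ on the unit circle $\T$, and we write $a^*=\bar a^\top$. The space $H^2$ consists of the square-summable filters with no negative powers of $z$. A filter is \emph{stable} if it is rational and has no poles in $|z|\le1$. Stationary means weakly stationary with mean zero. Cross-spectral densities are $S_{VW}(z)=\sum_j\E[V_tW_{t-j}^\top]z^j$, and $\int$ denotes the average over $\T$.

We consider $X_t\in\mathbb R^d$ and $Y_t\in\mathbb R$, $t\in\mathbb Z$, generated in environment $u$ by
\begin{align}
X_t&=\gamma(L)Y_t+B(L)X_t+\varepsilon_{X,t},\label{eq:X}\\
Y_t&=\alpha_u(L)^\top X_t+\rho_u(L)Y_{t-1}+\varepsilon^u_{Y,t}.\label{eq:Y}
\end{align}
The polynomials $\gamma$ and $B$ are invariant, and $\varepsilon_X$ is white with invariant covariance $\Sigma\succ0$. The noise $\varepsilon_Y^u$ is uncorrelated with $\varepsilon_X$ at all lags and has an arbitrary spectral density.

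Fix sets $P_0\subseteq P\subseteq\{1,\dots,d\}$. The response may use the past of $X_P$ and the present of $X_{P_0}$. That is, $\alpha_u$ belongs to
\[
\mathcal F=\{f\in(H^2)^d:\ f_k\equiv0\text{ for }k\notin P,\ \ f_k(0)=0\text{ for }k\notin P_0\},
\]
where $f_k$ is the $k$th entry. The set $P$ may contain descendants of $Y$, and it may contain every predictor.

\begin{assumption}\label{as}
We have $\gamma\not\equiv0$, and $\det(I-B(z))\ne0$ for $|z|\le1$. The vector $(I-B(0))^{-1}\gamma(0)$ vanishes on $P_0$.
\end{assumption}

In words, $Y$ has a child, the predictors are stable when $Y$ is held fixed, and feedback through $Y$ takes at least one time step. We assume this throughout. It holds in the acyclic model of~\cite{dx} whenever $Y$ has a child.

Put $A=\Sigma^{-1/2}(I-B)$, $g=\Sigma^{-1/2}\gamma$ and $N_t=\Sigma^{-1/2}\varepsilon_{X,t}$. Then \eqref{eq:X} becomes
\begin{equation}\label{eq:R}
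R_t\triangleq A(L)X_t=g(L)Y_t+N_t .
\end{equation}
Since $A^{-1}$ is stable, $R_{\le t}$ and $X_{\le t}$ have the same closed linear span.

Suppose that $\alpha_u$ and $\rho_u$ are stable and that the closed loop is stable, meaning that $\chi_u=1-z\rho_u-\alpha_u^\top A^{-1}g$ has no zeros in $|z|\le1$. Solving \eqref{eq:Y} gives
\begin{equation}\label{eq:env}
Y_t=f(L)^\top A(L)^{-1}N_t+\xi_t,\qquad f\in\mathcal F,
\end{equation}
with $f=\alpha_u/\chi_u$ and $\xi=\chi_u(L)^{-1}\varepsilon_Y^u$. We take this as the definition. An \emph{environment} is any process of the form \eqref{eq:R}--\eqref{eq:env} in which $N$ is white with identity covariance, and $\xi$ is stationary, has a spectral density, and is uncorrelated with $N$ at all lags. Conversely, \eqref{eq:env} with stable $f$ is the assignment \eqref{eq:Y} with $\alpha_u=f$ and $z\rho_u=-f^\top A^{-1}g$. The last filter vanishes at $z=0$ by Assumption~\ref{as}.

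Our target is the real-time LMMSE estimator $\E_l[Y_t|X_{\le t};u]$, the projection of $Y_t$ on the closed span of $X_{\le t}$. A \emph{label-free rule} knows $(A,g,P,P_0)$ and the law of the whole process $X$ in the test environment. It returns a square-integrable function $\hat Y_t$ of $X_{\le t}$, which may be nonlinear. The minimax excess risk is
\[
\mathcal R=\inf_{\text{rules}}\ \sup_u\Big\{\E_u(Y_t-\hat Y_t)^2-\E_u\big(Y_t-\E_l[Y_t|X_{\le t};u]\big)^2\Big\}.
\]
Section~\ref{sec:alg} explains how training environments determine $A$ and $g$.

\begin{remark}
Our positive results do not require Gaussian noise. Our impossibility results use only linear Gaussian environments. If a non-Gaussian noise law is prescribed, they still apply to linear predictors computed from second moments, such as \eqref{eq:dx}, but higher moments may then carry more information.
\end{remark}

\section{Invariant Matching Property}
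\subsection{A Motivating Example}
\begin{example}\label{ex}
Let $d=1$, $P=\{1\}$, $P_0=\emptyset$, and
\[
X_t=Y_t+aY_{t-1}+N_t .
\]
If $|a|>1$, solving forward gives $Y_t=-\sum_{j\ge1}(-a)^{-j}(X_{t+j}-N_{t+j})$. Future noise is uncorrelated with $X_{\le t}$, so in every environment
\[
\E_l[Y_t|X_{\le t};u]=-\sum_{j\ge1}(-a)^{-j}\,\E_l[X_{t+j}|X_{\le t};u].
\]
This is a matching with invariant coefficients, and its features are forecasts.

Now let $0<|a|<1$. Let $N$ and $\varepsilon$ be independent standard Gaussian white noises, and compare the assignments
\begin{align*}
u=1:&\quad Y_t=-aY_{t-1}+\varepsilon_t+\varepsilon_{t-1},\\
u=2:&\quad Y_t=X_{t-1}-(1+a)Y_{t-1}-aY_{t-2}+\varepsilon_t .
\end{align*}
The first gives $X_t=\varepsilon_t+\varepsilon_{t-1}+N_t$, and the second gives $X_t=N_t+N_{t-1}+\varepsilon_t$. The law of $X$ is the same, yet $\E[Y_tX_t]$ equals $2-a$ in one case and $2$ in the other. The two LMMSE estimators therefore differ, and no feature of $X$ can match them.
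\end{example}

\subsection{Matching with Memory}
We first extend the theorem of~\cite{dx} to lags and feedback, keeping its class of interventions. All proofs are in the Appendix.

\begin{proposition}\label{prop:coef}
Consider assignments \eqref{eq:Y} with stable filters and stable closed loops. Suppose that $\rho_u$ is fixed, that $\varepsilon_Y^u$ is white with fixed positive variance, and that only entries of $\alpha_u$ indexed by $S$ vary. For $k\notin S$ there are stable filters $\lambda_Y,\eta_Y,\lambda_{k,S},\eta_{k,S}$, independent of $u$, such that
\begin{align*}
\E_l[Y_t|X_{\le t};u]&=(\lambda_Y\alpha_u+\eta_Y)(L)^\top X_t,\\
\E_l[X_{k,t}|X_{S,\le t};u]&=(\lambda_{k,S}\alpha_u+\eta_{k,S})(L)^\top X_t .
\end{align*}
\end{proposition}

Without lags these filters are constants, and eliminating $\alpha_u$ gives \eqref{eq:dx} when $\lambda_{k,S}\ne0$. Example~\ref{ex} shows that general interventions behave differently.

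We say that the model has the \emph{invariant matching property} (IMP) if there are rational vectors $\eta$ and $\lambda$ such that, in every environment,
\begin{equation}\label{eq:imp}
\eta^\top S_{XX}-\lambda^\top-S_{YX}\quad\text{is integrable and contains only negative powers of }z.
\end{equation}
The covariances $\E[Y_tX_{t-j}]$, $j\ge0$, are then invariant affine functions of the spectrum of $X$.

To see the link with \eqref{eq:dx}, suppose that $\eta$ and $\lambda$ have no poles on $\T$, and let $Z_t=\eta(L)^\top X_t$. Let $X_I$ be any finite collection of variables $X_i=X_{k,t-j}$, indexed by pairs $i=(k,j)$ with $j\ge0$. Write $\lambda_i$ for the coefficient of $z^j$ in the $k$th entry of $\lambda$. By the normal equations, \eqref{eq:imp} gives
\begin{equation}\label{eq:features}
\E_l[Y_t|X_I;u]=\E_l[Z_t|X_I;u]+\sum_{i\in I}\lambda_i\,\frac{\E_l[X_i|X_{I\setminus i};u]-X_i}{\sigma_i^2(u)},
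\end{equation}
where $\sigma_i^2(u)$ is the variance of the numerator. The features are those of~\cite{dx}, normalized by their residual variances, together with one forecast.

The following lemma describes what unlabeled data leave undetermined. Write $w=A^{-\top}f$, so that $S_{YN}=w^\top$, and let $\delta$ denote the difference between two environments.

\begin{lemma}\label{lem}
Two environments have the same $S_{XX}$ if and only if there is a scalar function $c$ on $\T$ such that, almost everywhere,
\[
\delta w=c\,\bar g,\qquad \delta S_{YY}=-(c+\bar c).
\]
In that case $\delta S_{YR}=-\bar c\,g^*$ and $\delta S_{NR}=\bar c\,gg^*$.
\end{lemma}

\subsection{Characterization of the Matching}
Two objects decide whether matching is possible. The first is the vector
\[
m(z)=A(z)^\top g(1/z).
\]
When $\Sigma$ is diagonal, $m_k$ can be nonzero only if $X_k$ is a child of $Y$ or a parent of such a child.

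The second is the monic greatest common divisor $p$ of the entries of $\gamma$. Write $g=pg_0$, $n_0=\deg g_0$ and $g_0^\#(z)=z^{n_0}g_0(1/z)$. Neither $g_0$ nor $g_0^\#$ vanishes anywhere in $\mathbb C$. By B\'ezout's identity there is a polynomial vector $b$ with $b^\top g_0^\#=1$. If $g$ is constant, we take $b=g/\|g\|^2$.

\begin{theorem}\label{thm:char}
The following are equivalent.
\begin{enumerate}
\item[(i)] Environments with the same law of $X$ have the same estimator $\E_l[Y_t|X_{\le t};u]$.
\item[(ii)] The IMP \eqref{eq:imp} holds.
\item[(iii)] At least one of the following holds:
\begin{enumerate}
\item[(a)] $m_k\not\equiv0$ for some $k\notin P$;
\item[(b)] for every zero $\zeta$ of $p$ with $|\zeta|>1$, the point $1/\zeta$ is a zero of $p$ of at least the same multiplicity.
\end{enumerate}
\end{enumerate}
Under (iii) one may take $\eta^\top=h^\top A$ and $\lambda^\top=h^\top(A^*)^{-1}$, where
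\begin{equation}\label{eq:h}
h=\bar A\mathbf e_k/\bar m_k\ \text{ in case (a)},\qquad h=z^{-n_0}\,\bar b/p\ \text{ in case (b)},
\end{equation}
and $\mathbf e_k$ is the $k$th coordinate vector.
\end{theorem}

Condition (a) extends the mechanism of~\cite{dx}: it uses a predictor on which the intervention cannot depend. Condition (b) needs no such predictor, and its coefficients do not involve $P$. The theorem shows that there is no third mechanism. If $Y$ has two or more children and the nonzero coefficients of $\gamma$ are generic, then $p$ is a power of $z$ and (b) holds.

We next quantify the loss when matching fails. By the Fej\'er--Riesz theorem there is a real polynomial $\psi$ of degree at most $n_0$, with no zeros in $|z|\le1$, such that $|\psi|=\|g_0\|$ on $\T$. Define
\[
q(z)=p(z)\,z^{n_0}\psi(1/z),\qquad
\Theta(z)=\prod_{p(\zeta)=0,\ |\zeta|<1}\frac{z-\zeta}{1-\bar\zeta z},\qquad
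\phi=\frac1{\Theta q},
\]
counting zeros with multiplicity. Let $\sum_j\phi_jz^j$ be the Laurent expansion of $\phi$ in a thin annulus $1<|z|<1+\epsilon$. Let $g_{\rm top}$ be the leading coefficient of $g$. Set $\iota=0$ if $A(0)^\top g_{\rm top}$ vanishes outside $P_0$, and $\iota=1$ otherwise.

\begin{theorem}\label{thm:price}
If (a) holds, then $\mathcal R=0$. If (a) fails, then
\begin{equation}\label{eq:price}
\mathcal R=\sum_{j\ge\iota}\phi_j^2 .
\end{equation}
This number is finite, and it is positive exactly when (b) fails. The infimum defining $\mathcal R$ is attained by a linear rule that uses only $S_{XX}$.
\end{theorem}

Thus the cost of missing labels stays bounded however strong the intervention is.

\begin{remark}\label{rem:everywhere}
When (a) and (b) both fail, the ambiguity is not confined to special environments. Take any Gaussian environment with $f$ bounded on $\T$ and $S_{\xi\xi}$ bounded away from zero. It shares its law of $X$ with an environment that has a different LMMSE estimator.
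\end{remark}

Our last characterization concerns the case $\lambda=0$, where one forecast is the only feature.

\begin{theorem}\label{thm:forecast}
There is an absolutely summable two-sided filter $\eta$ such that $Z_t=\eta(L)^\top X_t$ satisfies
\begin{equation}\label{eq:one}
\E_l[Y_t|X_{\le t};u]=\E_l[Z_t|X_{\le t};u]\quad\text{for all }u
\end{equation}
if and only if $\gamma$ is nonconstant and $p$ has no zeros in $|z|\ge1$. In that case $\eta$ can be chosen so that also
\begin{equation}\label{eq:mmse}
\E[Y_t|X_{\le t}]=\E[Z_t|X_{\le t}]
\end{equation}
for every process with uniformly bounded second moments that satisfies \eqref{eq:X} and
\begin{equation}\label{eq:mds}
\E[\varepsilon_{X,t}\,|\,X_{<t},Y_{<t}]=0\quad\text{for all }t .
\end{equation}
If $p$ is a power of $z$, this $\eta$ has finitely many terms.
\end{theorem}

In \eqref{eq:mmse} the assignment of $Y$ may be nonlinear and may change at every step. The noise distributions of all predictors may change too. By comparison, \eqref{eq:dx} can fail for conditional means when the noise is not Gaussian~\cite[Remark~3]{dx}.

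\begin{remark}
The construction for \eqref{eq:mmse} applies to any subset of the rows of \eqref{eq:X} whose part of $\gamma$ meets the condition of Theorem~\ref{thm:forecast}. The proof does not use the other rows, so they may be intervened as well.
\end{remark}

\section{Algorithm}\label{sec:alg}
The invariant coefficients can be found without knowing the graph. Let $V_t=(X_t^\top,Y_t)^\top$ and write $[A(z),-g(z)]=\sum_{j=0}^{\ell}C_jz^j$, where $\ell\ge1$ bounds the degrees. In a labeled environment $u$, let $\Phi_u$ be the population coefficient matrix of the regression of $V_t$ on $V_{t-1},\dots,V_{t-\ell}$. We assume that these regressors have a nonsingular covariance matrix.

\begin{proposition}\label{prop:train}
If two training environments have $\Phi_1\ne\Phi_2$, then the rows of $C_0$ span the left null space of $\Phi_1-\Phi_2$, and $[C_1,\dots,C_\ell]=-C_0\Phi_1$. The two environments determine $(A,g)$ up to a constant orthogonal left factor.
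\end{proposition}

An orthogonal factor preserves the form of \eqref{eq:R} and \eqref{eq:env}, so all our results apply to the recovered pair.

Algorithm~\ref{alg} treats the case in which $\gamma$ is nonconstant and $p$ is a power of $z$. Then $Z_t$ can be computed after a finite delay $J$ and used in place of $Y_t$. Let $x_t\in\mathbb R^K$ be any square-integrable features of $X_{\le t}$. We run $J$ interleaved copies~\cite{wo} of the Vovk--Azoury--Warmuth forecaster~\cite[Sec.~11.8]{cbl}.

\begin{algorithm}[h]
\caption{Online Prediction via Forecast Matching}\label{alg}
\begin{algorithmic}
\Procedure{Find the matching on the training data}{}
\State Obtain $(A,g)$ from Proposition~\ref{prop:train}
\State Solve $h^\top g=1$ for $h=\sum_{j=1}^Jh_{-j}z^{-j}$, increasing $J$ until this linear system is solvable
\EndProcedure
\Procedure{Predict on the testing data}{}
\For{$t=1,\dots,T$}
\State Observe $X_t$, and if $t>J$ compute $Z_{t-J}=\sum_{j=1}^Jh_{-j}^\top R_{t-J+j}$
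\State Let $I_t=\{i:1\le i<t,\ i\equiv t \pmod J\}$
\State Output $\hat Y_t=x_t^\top\big(I+x_tx_t^\top+\sum_{i\in I_t}x_ix_i^\top\big)^{-1}\sum_{i\in I_t}Z_ix_i$
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:regret}
For every square-integrable process satisfying \eqref{eq:X} and \eqref{eq:mds}, and every $\theta\in\mathbb R^K$, Algorithm~\ref{alg} satisfies
\[
\E\sum_{t=1}^T\big[(Y_t-\hat Y_t)^2-(Y_t-\theta^\top x_t)^2\big]
\le J\|\theta\|^2+JK\,\E\Big[\max_{1\le t\le T}Z_t^2\cdot\log\Big(1+\frac1K\sum_{t=1}^T\|x_t\|^2\Big)\Big].
\]
\end{proposition}

For bounded data and features the regret is $O(\log T)$, even if an adversary chooses a new intervention at every step. The bound takes $(A,g)$ as exact. We do not analyze the error due to finite training samples.

\section{Worked Examples}
The quantities above have closed forms in small models, so we report exact values in place of simulations. All noises of the predictors are uncorrelated and have unit variance.

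\medskip
\noindent\underline{\textbf{A: No lags.}}
In the toy model of~\cite{dx}, $X_3=Y+X_1+N_3$ and $P=P_0=\{1,2\}$. Here $m=(-1,0,1)^\top$, so (a) holds with $k=3$. Formula \eqref{eq:features} reads
\[
\E_l[Y|X;u]=X_3-X_1+\frac{\E_l[X_3|X_1,X_2;u]-X_3}{\sigma_3^2(u)} .
\]
The interventions of~\cite{dx} keep $\sigma_3^2(u)=2$, which recovers the matching found there.

\medskip
\noindent\underline{\textbf{B: One child with feedback.}}
Let $X_t=\gamma(L)Y_t+N_t$, $P=\{1\}$ and $P_0=\emptyset$. Theorem~\ref{thm:price} gives the following values.
\[
\begin{array}{l|l|l}
\gamma(z)&\text{parameters}&\mathcal R\\ \hline
1+az&|a|\ge1&0\\
1+az&|a|<1&a^2/(1-a^2)\\
z^n(1+az)&|a|<1&a^{4n+2}/(1-a^2)\\
(1+az)(a'+z)&|a|,|a'|<1&a^4(a-a')^2/\big[(1-aa')^4(1-a^2)\big]
\end{array}
\]
A delay lowers the cost of missing labels. In the last row the cost vanishes at $a'=a$, where the two zeros mirror each other.

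\medskip
\noindent\underline{\textbf{C: Two children.}}
Let $X_{i,t}=Y_t+a_iY_{t-1}+N_{i,t}$ for $i=1,2$, with $a_1\ne a_2$. If $0<|a_i|<1$, each child alone has $\mathcal R>0$. Together they satisfy
\[
\E[Y_t|X_{\le t}]=\frac{\E[X_{1,t+1}-X_{2,t+1}\,|\,X_{\le t}]}{a_1-a_2}
\]
under every intervention allowed in \eqref{eq:mmse}.

\appendices
\section{Proof of Proposition~\ref{prop:coef}}
LMMSE coefficients depend only on second moments, so we may drive all environments by the same noises. Mark one environment by the superscript $\circ$, and put $D_t=(\alpha_u-\alpha^\circ)(L)^\top X_t$. Solving \eqref{eq:X}--\eqref{eq:Y} gives
\[
Y=Y^\circ+\chi^\circ(L)^{-1}D,\qquad X=X^\circ+\tau(L)D,\qquad \tau=A^{-1}g/\chi^\circ .
\]
Substituting into the definition of $D$ gives $(\chi_u/\chi^\circ)(L)D=(\alpha_u-\alpha^\circ)(L)^\top X^\circ$. Thus $D$ is a stable filter of $X_S$ and also of $X_S^\circ$. Hence $X_{S,\le t}$ and $X^\circ_{S,\le t}$ have the same closed span, which contains $D_{\le t}$.

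The spectrum of $(X^\circ,Y^\circ)$ is rational and positive definite on $\T$, so its causal Wiener filters are stable~\cite{ksh}. Write $\E_l[X^\circ_{k,t}|X^\circ_{S,\le t}]=\beta(L)^\top X^\circ_{S,t}$. Then
\[
\E_l[X_{k,t}|X_{S,\le t};u]=\beta(L)^\top X_{S,t}+(\tau_k-\beta^\top\tau_S)(L)D_t ,
\]
which has the stated form. The same argument applies to $Y_t$, with all predictors in place of $S$ and $1/\chi^\circ$ in place of $\tau_k$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem}}
From \eqref{eq:R} and $S_{YN}=w^\top$,
\begin{equation}\label{eq:spectra}
S_{RR}=I+gw^\top+\bar wg^*+S_{YY}gg^*,\qquad S_{YR}=w^\top+S_{YY}g^*,\qquad S_{NR}=I+\bar wg^* .
\end{equation}
Since $S_{RR}=AS_{XX}A^*$, the spectra of $X$ agree exactly when
\[
g\,\delta w^\top+\delta\bar w\,g^*+\delta S_{YY}\,gg^*=0 .
\]
Fix a point of $\T$ at which this holds and $g\ne0$. Multiplying on the right by any vector $x$ with $g^*x=0$ gives $\delta w^\top x=0$. Hence $\delta w^\top=cg^*$ for a scalar $c$, and the equation becomes $(c+\bar c+\delta S_{YY})gg^*=0$. The converse and the remaining formulas follow by substitution in \eqref{eq:spectra}. \hfill$\blacksquare$

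We also note that the variances in \eqref{eq:features} are positive. Since $S_{YY}=\|w\|^2+S_{\xi\xi}$, we have $S_{RR}\succeq(I+gw^\top)(I+gw^\top)^*$. The function $\det(I+gw^\top)=1+w^\top g$ lies in $H^2$ and equals $1$ at the origin, so it is nonzero almost everywhere on $\T$. Thus every finite covariance matrix of $X$ is positive definite.

\section{Proof of Theorem~\ref{thm:char}}
\emph{(iii)$\Rightarrow$(ii).} If $h^\top g=1$, then \eqref{eq:spectra} gives
\[
h^\top(S_{RR}-I)-S_{YR}=(h^\top\bar w)\,g^* .
\]
Multiplying on the right by $(A^*)^{-1}$ turns the left side into the expression in \eqref{eq:imp}. This factor is bounded and has no positive powers. So it suffices to show that $h^\top g=1$ and that $(h^\top\bar w)g^*$ is square integrable with only negative powers.

In case (a), $h^\top g=\mathbf e_k^\top A^*g/\bar m_k=1$. Also $h^\top\bar w=\bar f_k/\bar m_k=0$, because $k\notin P$.

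In case (b), $h^\top g=b(1/z)^\top g_0^\#(1/z)=1$. The conjugate transpose of $(h^\top\bar w)g^*$ is
\begin{equation}\label{eq:err}
z^{n_0}\,\frac{p(z)}{p(1/z)}\,(b^\top w)\,g_0 .
\end{equation}
The rational function $p(z)/p(1/z)$ has modulus one on $\T$, so it has no poles there. By (b) it has no poles in $0<|z|<1$. At the origin it vanishes to order at least $\deg p$. Hence the entries of \eqref{eq:err} lie in $z^{\deg g}H^2$, which suffices if $\deg g\ge1$. If $g$ is constant, then
\[
b^\top w(0)=f(0)^\top A(0)^{-1}g/\|g\|^2=0
\]
by Assumption~\ref{as}, so the entries again lie in $zH^2$.

\emph{(ii)$\Rightarrow$(i).} If two environments share $S_{XX}$, then by \eqref{eq:imp} they share $\E[Y_tX_{t-j}]$ for all $j\ge0$. Their LMMSE estimators on finite windows have the same coefficients, and these converge in mean square to $\E_l[Y_t|X_{\le t};u]$.

\emph{(i)$\Rightarrow$(iii).} Under (i) the LMMSE estimator is itself a label-free rule, so $\mathcal R\le0$. If (a) and (b) both fail, then $\mathcal R>0$ by Steps 3 and 4 of the next proof, which do not use Theorem~\ref{thm:char}. \hfill$\blacksquare$

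\section{Proof of Theorem~\ref{thm:price}}
In a Gaussian environment the LMMSE estimator is the conditional mean, so $\mathcal R\ge0$. If (a) or (b) holds, the proof of (iii)$\Rightarrow$(ii)$\Rightarrow$(i) gives a linear rule, based on $S_{XX}$, with zero excess risk. It remains to prove \eqref{eq:price} when (a) fails, and positivity when (b) fails as well. Assume from now on that (a) fails. Let $\Delta$ be the sum in \eqref{eq:price}, and let $\|\cdot\|_2$ be the norm of $L^2(\T)$.

\medskip
\emph{Step 1: two preliminary facts.} Put $\nu=g_0^\#/\psi$, a stable vector. On $\T$ we have $|q|=\|g\|$ and
\[
\bar g=\bar q\,\nu,\qquad \|\nu\|=1,\qquad \nu^\top g=q .
\]
We claim that for a scalar function $s$,
\begin{equation}\label{eq:adm}
sA^\top\nu\in\mathcal F\iff s\in z^\iota H^2 .
\end{equation}
Since (a) fails, $A^\top\nu=m/\bar q$ vanishes outside $P$. Its value at the origin is a nonzero multiple of $A(0)^\top g_{\rm top}$. This proves ``$\Leftarrow$''. Conversely, if $f=sA^\top\nu\in\mathcal F$, then $s=\psi\,b^\top A^{-\top}f\in H^2$. When $\iota=1$, the constraint on $f(0)$ forces $s(0)=0$.

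Next split $\phi=\phi_++\phi_-$, where $\phi_+=\sum_{j\ge\iota}\phi_jz^j$. The function $\phi_+$ is analytic on a neighborhood of the closed unit disc, so $\Delta=\|\phi_+\|_2^2<\infty$. Let $p_0$ be the monic factor of $p$ that contains its zeros on $\T$. Then
\begin{equation}\label{eq:neg}
\phi_-\bar p_0\ \text{ is bounded on $\T$ and contains only powers }z^j\text{ with }j<\iota .
\end{equation}
Indeed, $\phi_-$ is analytic in $|z|>1$ and is $O(|z|^{\iota-1})$ at infinity. Its poles on $\T$ are those of $1/p_0$. The factor $p_0(1/z)$ cancels them, because the zeros of $p_0$ are closed under conjugation, and this factor is bounded at infinity.

\medskip
\emph{Step 2: upper bound.} Define the invariant filter $\kappa=\Theta\phi_+\nu$ and the modified response
\[
Y_t'=Y_t+\kappa(L)^\top N_t .
\]
Since $|\Theta|=\|\nu\|=1$ on $\T$, we have $\E(Y_t'-Y_t)^2=\Delta$. We show that $S_{XX}$ determines $\E_l[Y'_t|X_{\le t};u]$.

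Take two environments with the same $S_{XX}$. Let $c$ be as in Lemma~\ref{lem}, and put $s=c\bar q$. Then $\delta f=A^\top\delta w=sA^\top\nu$, so $s\in z^\iota H^2$ by \eqref{eq:adm}. Write $g=\Theta p_0g_1$, where $g_1$ is a polynomial vector. Since $1-\kappa^\top g=\Theta q\phi_-$, Lemma~\ref{lem} gives
\[
\delta S_{Y'R}=-\bar c\,(1-\kappa^\top g)\,g^*=-\bar s\,\Theta\phi_-\,g^*=-\bar s\,(\phi_-\bar p_0)\,g_1^* .
\]
The three factors contain only powers at most $-\iota$, $\iota-1$ and $0$, respectively. So $\delta S_{Y'R}$ has only negative powers, and the covariances $\E[Y'_tR_{t-j}]$, $j\ge0$, agree.

It follows that $\hat Y_t=\E_l[Y_t'|X_{\le t};u]$ is a label-free rule: it can be computed in any environment that has the observed spectrum. By orthogonality, its excess risk is
\[
\E_u\big(\E_l[Y'_t-Y_t|X_{\le t};u]\big)^2\le\Delta .
\]

\medskip
\emph{Step 3: lower bound.} Now take $s=z^\iota p_0$ and $c=s/\bar q$. The rational function $c$ has no poles on $\T$. Fix $c_0>2\max_\T|c|$. For $M>0$, define two jointly Gaussian environments by
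\[
f^\pm=\pm MsA^\top\nu,\qquad S^\pm_{\xi\xi}=M\big(c_0\mp(c+\bar c)\big).
\]
These are valid: $f^\pm\in\mathcal F$ by \eqref{eq:adm}, and $S^\pm_{\xi\xi}$ is positive and symmetric under $z\mapsto1/z$. We have $w^\pm=\pm Mc\bar g$ and $S^\pm_{YY}=M^2|s|^2+S^\pm_{\xi\xi}$. By \eqref{eq:spectra},
\[
S^+_{RR}=S^-_{RR}=I+(M^2|s|^2+Mc_0)\,gg^*,\qquad S^+_{YR}-S^-_{YR}=-2M\bar c\,g^* .
\]
Thus $X$ has the same law in both environments, and any rule returns the same $\hat Y_t$ in both. Let $\hat Y^\pm$ be the two conditional means of $Y_t$, viewed as functions of $X_{\le t}$. The two excess risks are $\E(\hat Y_t-\hat Y^\pm)^2$. The triangle inequality gives
\begin{equation}\label{eq:two}
\mathcal R\ge\tfrac14\E(\hat Y^+-\hat Y^-)^2 .
\end{equation}

Choose a polynomial vector $b_1$ with $b_1^\top g_0=1$. For a nonzero real polynomial $r$, let $Q=r(L)b_1(L)^\top R_t$, which lies in the span of $X_{\le t}$. Since $rb_1^\top g=rp$,
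\[
\E[(\hat Y^+-\hat Y^-)Q]=-2M\int crp,\qquad \E Q^2=M^2\|srp\|_2^2+O(M)\quad(M\to\infty).
\]
Apply the Cauchy--Schwarz inequality in \eqref{eq:two} and let $M\to\infty$. This gives
\[
\mathcal R\ge\Big(\int crp\Big)^2\Big/\|srp\|_2^2 .
\]
Put $G=srp/\Theta$. Then $\|G\|_2=\|srp\|_2$ and $crp=G\bar\phi$. Since $G/p_0\in z^\iota H^2$, \eqref{eq:neg} gives
\[
\int G\bar\phi_-=\int (G/p_0)\,\overline{\phi_-\bar p_0}=0 .
\]
Therefore
\begin{equation}\label{eq:dual}
\mathcal R\ge\Big(\int G\bar\phi_+\Big)^2\Big/\|G\|_2^2,\qquad G=z^\iota r\,\frac{p_0p}{\Theta}.
\end{equation}
The polynomial $p_0p/\Theta$ has no zeros in $|z|<1$, so it is an outer function. By Beurling's theorem, the polynomial multiples of an outer function are dense in the Hardy space~\cite[Ch.~7]{duren}. Taking real parts of coefficients gives the same statement for real filters. So $G$ can approach $\phi_+$ in $L^2(\T)$. If $\Delta>0$, then \eqref{eq:dual} yields $\mathcal R\ge\Delta$. If $\Delta=0$, this inequality is already known.

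\medskip
\emph{Step 4: positivity.} Let $|\zeta|>1$. The order of $\Theta q$ at $\zeta$ is the multiplicity of $\zeta$ in $p$ minus that of $1/\bar\zeta$. Since $p$ is real, $1/\bar\zeta$ and $1/\zeta$ have the same multiplicity. So if (b) fails, $\phi$ has a pole in $1<|z|<\infty$. But $\Delta=0$ would give $\phi=\phi_-$, which is analytic there. Hence $\Delta>0$. \hfill$\blacksquare$

\medskip
\emph{Proof of Remark~\ref{rem:everywhere}.} With $s$ and $c$ as in Step 3, replace $f$ by $f+MsA^\top\nu$ and $S_{YY}$ by $S_{YY}-M(c+\bar c)$. As $M\to0$, the density $S_{\xi\xi}=S_{YY}-\|w\|^2$ changes uniformly by $O(M)$. For small $M>0$ we therefore obtain a valid Gaussian environment, and it has the same $S_{XX}$ by Lemma~\ref{lem}. The covariance $\E[Y_tQ]$ changes by $-M\int G\bar\phi_+$. This is nonzero for some $r$, because $\phi_+\ne0$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:forecast}}
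\emph{Sufficiency.} Let $h=z^{-n_0}b(1/z)/p(z)$. It is analytic in $|z|\ge1$ and is $O(|z|^{-\deg g})$ at infinity. Since $\deg g\ge1$, we have $h=\sum_{j\ge1}h_{-j}z^{-j}$ with geometrically decaying coefficients. The sum is finite if $p$ is a power of $z$. Put $\eta=A^\top h$. From $h^\top g=1$ and \eqref{eq:R},
\begin{equation}\label{eq:pseudo}
Z_t=h(L)^\top R_t=Y_t+\sum_{j\ge1}h_{-j}^\top N_{t+j}.
\end{equation}
All series converge absolutely in mean square, because the second moments are bounded. In every environment $N_{t+j}$ is uncorrelated with $X_{\le t}$ for $j\ge1$, which gives \eqref{eq:one}. Under \eqref{eq:mds} we have $\E[N_{t+j}|X_{\le t}]=0$, which gives \eqref{eq:mmse}.

\emph{Necessity.} Let $h^\top=\eta^\top A^{-1}$, which is absolutely summable, and put $F=(1-h^\top g)g^*$. Consider environments with $f=0$. By \eqref{eq:one}, $Y_t-Z_t$ is uncorrelated with $R_{\le t}$. So
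\[
S_{YR}-h^\top S_{RR}=S_{YY}F-h^\top
\]
contains only negative powers. Taking $S_{YY}=1$ and $S_{YY}=2$ shows that $F$ and $h$ each have this property. Taking $S_{YY}=3+z^n+z^{-n}$ shows that $z^nF$ has it for every $n\ge1$. Hence $F=0$, and so $h^\top g=1$.

This identity of Laurent series holds throughout $|z|\ge1$, where the series for $h$ converges absolutely. Thus $g$ has no zeros there. Since $h$ tends to zero at infinity, $g$ is not constant. \hfill$\blacksquare$

\section{Proofs of Propositions~\ref{prop:train} and~\ref{prop:regret}}
\emph{Proposition~\ref{prop:train}.} We have $\sum_jC_jV_{t-j}=N_t$, and $N_t$ is uncorrelated with $V_{<t}$. Projecting on the regressors gives $C_0\Phi_u=-[C_1,\dots,C_\ell]$ for $u=1,2$. So the $d$ linearly independent rows of $C_0$ annihilate $\Phi_1-\Phi_2$. This matrix is nonzero and has $d+1$ rows, so they span its left null space.

Any basis of that space has the form $WC_0$ with $W$ invertible. It determines every $WC_j$, and hence the residual $WN_t$ and its covariance $WW^\top$. Multiplying by $(WW^\top)^{-1/2}$ leaves an orthogonal factor. \hfill$\blacksquare$

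\medskip
\emph{Proposition~\ref{prop:regret}.} We use the following bound~\cite[Thm.~11.8]{cbl}. On any finite sequence $(x_i,Z_i)$, and for every $\theta$, the Vovk--Azoury--Warmuth forecaster satisfies
\[
\sum_i\big[(Z_i-\hat Y_i)^2-(Z_i-\theta^\top x_i)^2\big]\le\|\theta\|^2+\max_iZ_i^2\cdot\log\det\Big(I+\sum_ix_ix_i^\top\Big).
\]
Apply it to each residue class modulo $J$. By concavity of the logarithm, each log-determinant is at most $K\log(1+\sum_{t=1}^T\|x_t\|^2/K)$. Summing and taking expectations proves the claim with $Z_t$ in place of $Y_t$.

The summands for $Z_t$ and for $Y_t$ differ by $2(Z_t-Y_t)(\theta^\top x_t-\hat Y_t)$. The last factor is a function of $X_{\le t}$, since every $i\in I_t$ satisfies $i\le t-J$. It is square integrable, because the hat matrix of ridge regression is a contraction and so $\hat Y_t^2\le\sum_{i\in I_t}Z_i^2$. Equation \eqref{eq:pseudo} holds for the filter $h$ of the algorithm, so \eqref{eq:mds} gives $\E[Z_t-Y_t|X_{\le t}]=0$. The difference therefore has mean zero. \hfill$\blacksquare$

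\end{document}
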